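# A Lower Bound on the Number of Constraints Left Violated by Relaxation Methods for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki's Algorithm II for a linear program with known optimum value eliminates a variable when an iterate violates exactly one constraint. It was stated to be finite. We show that it is not, and that neither another selection rule nor relaxation parameters bounded away from 2 can repair it.

Allow any violated constraint and any parameter in (0, λ] at each step, where 1 ≤ λ < 2. We construct nondegenerate programs with n variables and n constraints on which, from an open set of starting points, every iterate violates at least ⌊(n−1)/2⌋ constraints and satisfies only O(1 + n√(λ−1)).

This order is the best possible. For every system of m half-spaces in R^d and every starting point, some finite sequence of such steps satisfies Ω(m/d + m√(λ−1)) of them at once. The second result asserts existence only and does not bound the number of steps.

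## 1. Introduction

Finite termination has been a central question about the relaxation method ever since the papers of Agmon [1] and of Motzkin and Schoenberg [2]. For a solution set with interior points, reflections (parameter 2) always terminate [2], and so do parameters above a threshold that depends on the system [3]. Thin wedges give infinite or exponentially long runs [3], [4], [5]. Other finite methods use steps that are not proportional to the violation [6], or combine several constraints in one step [7], [8].

Suzuki [9] asked for less than termination. He observed that if a point violates just one constraint, then that constraint is active at some solution. His Algorithm II waits for such an iterate, and he states without proof that it is finite. This raises a question that the termination theorems do not answer: how many constraints can relaxation steps satisfy simultaneously, under the best control?

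This note answers the question up to an absolute constant factor, in the worst case over systems and starting points. Proposition 2 gives examples that defeat every control. Proposition 4, which takes most of the work, shows that no system is worse by more than a constant factor. Proposition 10 gives exact worst-case counts for nondegenerate programs at λ = 1 and, for odd n, just below λ = 2. We know of no earlier bounds of this kind.

## 2. Problem

We study the linear program

$$\text{Minimize } c^tx\quad\text{subject to}\quad a_i^tx\ge b_i\quad(i=1,\dots,m),\qquad x\in R^n,\ n\ge2. \tag{1}$$

Sign constraints, if any, are counted among the rows. The assumptions of [9] are:

(A1) An optimum solution exists.

(A2) The optimum value $z^*$ is given.

(A3) $\|a_i\|<\|c\|$ for all $i$. This can be arranged by scaling the rows.

Identify the hyperplane $H=\{c^tx=z^*\}$ isometrically with $R^d$, where $d=n-1$. A constraint whose row is parallel to $c$ holds throughout $H$ and is discarded. On $H$ the others read

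$$r_i(x):=\beta_i-\langle u_i,x\rangle\le0,\qquad\|u_i\|=1. \tag{2}$$

The solutions of (2) are the optimum solutions of (1). Constraint $i$ is *violated* if $r_i>0$ and *satisfied* otherwise. Put $G_{ij}=\langle u_i,u_j\rangle$. For a set $B$ of constraints, $r_B$ and $G_B$ denote the corresponding subvector and principal submatrix.

Fix $1\le\lambda\le2$. A *step* on a violated constraint $i$ is a move

$$x'=x+yu_i,\qquad0<y\le\lambda r_i(x). \tag{3}$$

It changes $r_j$ to $r_j-yG_{ji}$. A *run* is a finite, possibly empty, sequence of steps. An *$I$-run* uses only constraints of the set $I$. The choices of $i$ and $y$ may depend on all the data.

By formula (19) of [9], Suzuki's excursion from $H$ to the region of influence and back is a step with $y=r_i(x)$, that is, a projection. His Algorithm I, started in $H$, therefore produces runs with $\lambda=1$. Algorithm II produces the same iterates until one of them violates at most one constraint.

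We use two standard facts. First, for any point $o$, a step satisfies

$$\|x'-o\|^2=\|x-o\|^2+2y\,r_i(o)-y\,(2r_i(x)-y). \tag{4}$$

Hence an $I$-run never increases the distance to a solution of $I$. Second, if $I$ is consistent, then repeated projection onto a most violated constraint of $I$ stops at, or converges to, a solution of $I$ [1], [2].

We call (1) *nondegenerate* if exactly $n$ constraints are active at some optimum solution, their rows are linearly independent, and $c$ is a combination of them with positive coefficients. The optimum is then unique. Any $d$ of the $n$ active normals $u_i$ are independent, and a positive combination of the $n$ active functions $r_i$ vanishes identically.

## 3. Obtuse Constraints and Their Properties

The basic obstruction is the classical thin wedge (see [3]). We need a form of it that survives steps on other constraints. The relation between $\lambda$ and $\rho$ below is that of Young's optimal over-relaxation parameter [10].

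**Proposition 1** Let $0<\tau<1$, $\lambda\le1+\tau^2$ and $\rho=2\tau/(1+\tau^2)$. Suppose that all off-diagonal entries of $G$ are nonpositive and that $G_{jk}\le-\rho$. Then every step preserves the pair of inequalities

$$r_j+\tau r_k>0,\qquad r_k+\tau r_j>0. \tag{5}$$

**Proof** A step on a third constraint decreases neither $r_j$ nor $r_k$. By symmetry it remains to consider a step on $j$, which gives $r_j'=r_j-y$ and $r_k'\ge r_k+\rho y$. Since $\rho\ge\tau$,

$$r_k'+\tau r_j'\ge r_k+\tau r_j>0 .$$

Since $1-\tau\rho=(1-\tau^2)/(1+\tau^2)$ and $y\le(1+\tau^2)r_j$,

$$r_j'+\tau r_k'\ge r_j+\tau r_k-(1-\tau^2)r_j=\tau(r_k+\tau r_j)>0.\qquad\square$$

**Proposition 2 (lower bound)** Let $n\ge3$, $d=n-1$ and $1\le\lambda<2$. Let $q\ge2$ be an integer with

$$(q-1)\,\frac{2\sqrt{\lambda-1}}{\lambda}<1. \tag{6}$$

There are a nondegenerate program with $n$ variables and $n$ constraints, satisfying (A1)–(A3), and a nonempty open set of starting points in $H$, such that every iterate of every run violates at least

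$$d-\lceil d/q\rceil$$

constraints. All programs with sufficiently close data have the same property, each with its own $z^*$. In particular the data may be taken rational.

**Proof** By (6) we can choose $\tau\in(\sqrt{\lambda-1},1)$ and $\sigma$ with

$$2\tau/(1+\tau^2)<\sigma<1/(q-1).$$

Divide $\{1,\dots,d\}$ into $\lceil d/q\rceil$ blocks of size at most $q$. Form the symmetric matrix with diagonal entries 1, entries $-\sigma$ within blocks and entries $-\varepsilon$ between blocks. For small $\varepsilon>0$ it is strictly diagonally dominant. It is therefore the Gram matrix of independent unit vectors $u_1,\dots,u_d\in R^d$.

Let $u_0$ be the unit vector in the direction $-(u_1+\dots+u_d)$. The row sums of the matrix are positive, so $\langle u_0,u_i\rangle<0$ for $i\ge1$. In the variables $(x,x_n)\in R^d\times R$ consider

$$\text{Minimize }2x_n\quad\text{subject to}\quad\langle u_i,x\rangle+x_n\ge0\quad(i=0,\dots,d). \tag{7}$$

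Up to scaling, the only linear relation among $u_0,\dots,u_d$ has positive coefficients. Hence the rows of (7) are independent and $c$ is a positive combination of them. The program is nondegenerate, $z^*=0$, and (A3) holds because $\sqrt2<2$.

Start at any point of $H$ with $r_1,\dots,r_d>0$. By Proposition 1, every pair within a block satisfies (5) at every iterate. So at most one constraint of each block is ever satisfied.

Nondegeneracy, (A3) and the strict inequalities imposed on $G$ all persist under small changes of the data. □

The choice $q=2$ is admissible for every $\lambda<2$ and gives $\lfloor(n-1)/2\rfloor$ violated constraints. For $\lambda=1$ the choice $q=d$ gives $n-2$. For $\lambda>1$ we may take $q=\lceil\lambda/(2\sqrt{\lambda-1})\rceil$. With the last two choices, the number of satisfied constraints among $1,\dots,d$ is at most

$$1+2d\sqrt{\lambda-1}. \tag{8}$$

Sign constraints can be added without effect. Translate the optimum into the open positive orthant and start near it. By (4) they are then never violated.

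One might hope to replace Suzuki's test by a finer one that remembers all violated constraints. This also fails.

**Proposition 3** Let $d\ge4$ be even. Take program (7) with $q=2$, and any run from a point with $r_1,\dots,r_d>0$. Constraint 0 holds at all its iterates. For each $i\ge1$, constraint 0 can be replaced by two constraints that also hold at all these iterates, so that $z^*$ is unchanged and constraint $i$ is inactive at every optimum solution.

**Proof** By (5), $r_j+r_k>0$ for each block $\{j,k\}$. Summing over the blocks gives $r_0<0$.

Choose a block $\{j,k\}$ that does not contain $i$, and replace constraint 0 by

$$x_n\ge-(r_j+r_k),\qquad x_n\ge r_i+1-M(r_j+r_k).$$

For large $M$ both hold at the finitely many iterates. Adding the first to constraints $j$ and $k$ gives $x_n\ge0$. By the independence of $u_1,\dots,u_d$, feasible points with $x_n=0$ exist. They all have $r_j=r_k=0$, and hence $r_i\le-1$. □

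Thus, on these runs, no valid test that sees only $c$, $z^*$, the iterates and the constraints violated at them can declare one of those constraints active.

## 4. A Method for Satisfying Many Constraints

We now show that the order in (8) cannot be lowered. The result needs neither nondegeneracy nor consistency.

**Proposition 4 (converse)** Let $1\le\lambda\le2$. For every system (2) of $m$ constraints in $R^d$ and every starting point, some run ends at a point that satisfies at least

$$\max\Bigl\{\frac{m}{2d},\ \frac{m\sqrt{\lambda-1}}{7200}\Bigr\} \tag{9}$$

constraints.

For $m\ge d\ge2$, let $s(m,d,\lambda)$ be the largest number that can replace (9). Take constraints $1,\dots,d$ of Proposition 2 and list each at most $\lceil m/d\rceil\le2m/d$ times. Then (8) gives $s\le2m/d+4m\sqrt{\lambda-1}$, and this bound is trivial at $\lambda=2$. Therefore, with absolute constants,

$$s(m,d,\lambda)=\Theta\Bigl(\frac md+m\sqrt{\lambda-1}\Bigr)\qquad(1\le\lambda\le2). \tag{10}$$

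Repeated constraints are counted with multiplicity in (10). For $m=d+1$ the order is already attained by the nondegenerate program (7).

Call a set $I$ of constraints *pointed* if some vector has positive inner product with all its normals. A pointed set is consistent. The run in Proposition 4 is built as follows.

Step 0: Keep a pointed set $I$ with $|I|\ge m/2$.

Step 1: Satisfy as many constraints of $I$ permanently as possible. Move to a point that violates all of the remaining set $C$ (Proposition 5).

Step 2: Choose a basis $B\subseteq C$ of smallest volume, in the sense of Proposition 9. Its violations can be steered to any positive proportions (Proposition 6).

Step 3: Take the best of the following continuations.

- Steer $r_B$ so that many constraints outside $B$ become satisfied.
- Step on a random part of $B$, so that many of its other members become satisfied (Proposition 8).
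- Solve a large, nearly orthogonal part of $B$ exactly (Propositions 7 and 8).

## 5. Validity of the Method

For a set $C$ of constraints, let $L_C$ be the span of its normals and $\Omega_C$ the cone they generate. We write ri for the relative interior.

**Proposition 5** Let $I$ be pointed. From any starting point there are an $I$-run to a point $x$ and a set $C\subseteq I$ with the following properties.

(a) Every $C$-run from $x$ keeps all of $I\setminus C$ satisfied.

(b) If $C\ne\emptyset$, there is a point $\bar x$ with $r_C(\bar x)=0$ such that $\bar x-x'\in\operatorname{ri}\Omega_C$ for every endpoint $x'$ of a $C$-run from $x$.

(c) Every constraint of $C$ is violated at $x$.

**Proof** The choice $C=I$ satisfies (a). Among all pairs $(x,C)$ that satisfy (a), with $x$ reachable by an $I$-run, choose one with $|C|$ smallest. We may assume $C\ne\emptyset$. Let $X$ be the set of endpoints of $C$-runs from $x$. Minimality has this consequence:

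(∗) For each $x'\in X$ and $j\in C$, some $C$-run from $x'$ ends at a point violating $j$.

*Property (b).* Let $x'\in X$. Projections from $x'$ stop at, or converge to, a solution $\bar x$ of $C$. Since $\Omega_C$ is closed, $\bar x-x'\in\Omega_C$. If $r_j(\bar x)<0$ for some $j\in C$, then by (4) an iterate close to $\bar x$ contradicts (∗). So $r_C(\bar x)=0$. Only one point of $x+L_C$ has this property, so $\bar x$ does not depend on $x'$.

Suppose that $\bar x-x'$ lies on the relative boundary of $\Omega_C$. Then there is $f$ with $\langle f,\bar x-x'\rangle=0$, with $\langle f,u_i\rangle\ge0$ for all $i\in C$, and with $\langle f,u_j\rangle>0$ for some $j\in C$. Along a $C$-run from $x'$, the quantity $\langle f,\bar x-\cdot\,\rangle$ is nonincreasing and stays nonnegative. A step on $j$ would make it negative, so $j$ is never violated. This contradicts (∗) and proves (b).

*Property (c).* Write

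$$\Omega_C=\{v\in L_C:\langle f_l,v\rangle\ge0,\ l=1,\dots,k\}$$

with nonzero $f_l\in L_C$. The $f_l$ span $L_C$, because $\Omega_C$ contains no line.

Let $K\subseteq\Omega_C$ be the closure of $\{\alpha(\bar x-x'):\alpha>0,\ x'\in X\}$. For $i\in C$ we have $r_i(x')=\langle u_i,\bar x-x'\rangle$. By homogeneity and continuity, $K$ is therefore invariant under the maps

$$v\mapsto v-\alpha\max\{0,\langle u_i,v\rangle\}\,u_i\qquad(i\in C,\ 0\le\alpha\le1).$$

The function $\phi(v)=\|v\|^{-k}\prod_l\langle f_l,v\rangle$ is homogeneous of degree 0. By (b) it has a positive maximum on $K\setminus\{0\}$, attained at a unit vector $v\in\operatorname{ri}\Omega_C$. The gradient of $\log\phi$ there is

$$g=\sum_l\frac{f_l}{\langle f_l,v\rangle}-kv\ \in L_C .$$

Let $i\in C$. If $\langle u_i,v\rangle>0$, invariance and maximality give $\langle g,u_i\rangle\ge0$. If $\langle u_i,v\rangle\le0$, the formula for $g$ gives the same inequality. Thus $\langle g,\cdot\rangle$ is nonnegative on $\Omega_C$, and it vanishes at the relative interior point $v$. Hence $g=0$, and

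$$k\langle u_i,v\rangle=\sum_l\frac{\langle f_l,u_i\rangle}{\langle f_l,v\rangle}>0\qquad(i\in C).$$

Since $v\in K$, some $x'\in X$ violates all of $C$. Replacing $x$ by $x'$ preserves (a) and (b). □

Call $B$ *steerable at $x$* if its normals are independent, $r_B(x)>0$ and $G_B^{-1}r_B(x)>0$. Vector inequalities are componentwise.

**Proposition 6** Let $B$ be steerable at $x$ and let $h>0$. For some $\varepsilon>0$, a $B$-run from $x$ ends at a point with $r_B=\varepsilon h$.

**Proof** For small $\varepsilon$ the vector $y=G_B^{-1}(r_B(x)-\varepsilon h)$ is positive. Make $N$ sweeps through $B$, with step length $y_i/N$ on constraint $i$. The final value of $r_B$ is $\varepsilon h$. All intermediate values lie within $O(1/N)$ of the segment from $r_B(x)$ to $\varepsilon h$. This segment is a compact subset of the open positive orthant, so for large $N$ every step obeys (3). □

Put $\theta=1-1/\lambda$. Let $\Pi_P$ denote the orthogonal projection onto $L_P$.

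**Proposition 7** Let $\lambda>1$ and let $S$ have independent normals. Suppose that $S$ can be ordered so that $\|\Pi_{P(j)}u_j\|^2<\theta$ for each $j\in S$, where $P(j)$ is the set of predecessors of $j$. Then from any point some $S$-run satisfies all of $S$.

**Proof** The set $S$ is pointed. Apply Proposition 5 to it and suppose $C\ne\emptyset$. The coefficient vector of $\bar x-x'$ in the basis $(u_i)_{i\in C}$ is $G_C^{-1}r_C(x')$. By (b) it stays positive along all $C$-runs. With (c), this shows that $C$ is steerable at $x$.

Let $j$ be the last element of $C$. Given $h>0$, steer to $r_C=\varepsilon h$ and take a step of length $\lambda\varepsilon h_j$ on $j$. The $j$-th coefficient is still positive afterwards, so $(G_C^{-1}h)_j>\lambda h_j$. Letting $h$ tend to the $j$-th unit vector, we obtain

$$\lambda\le(G_C^{-1})_{jj}=\frac1{1-\|\Pi_{C\setminus\{j\}}u_j\|^2}<\frac1{1-\theta}=\lambda,$$

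a contradiction. □

The square root enters through the next proposition. Extracting a nearly orthogonal subset by random selection is an idea of Bourgain and Tzafriri [11]. Here the rows for which the selection fails are satisfied by another route.

**Proposition 8** Let $1<\lambda\le2$ and $p=\sqrt\theta/105$. Let $B$ be steerable at $x$, and give its members weights $\mu_j\ge0$. Some $B$-run from $x$ satisfies a subset of $B$ of weight at least $p\,\mu(B)/23$.

**Proof** Note that $p<1/100$. Put $w=G_B^{-1}r_B(x)>0$ and $g_{ji}=G_{ji}w_i/w_j$. Since $G_Bw>0$,

$$\sum_{i\ne j}g_{ji}>-1. \tag{11}$$

Let $\xi_i$ $(i\in B)$ be independent 0–1 variables of mean $p$, and put

$$T=\{i:\xi_i=1\},\qquad Y_j=\sum_{i\ne j}g_{ji}(\xi_i-p),\qquad Z_j=\Bigl(\sum_{i\ne j}g_{ji}^2\xi_i\Bigr)^{1/2}.$$

Both $Y_j$ and $Z_j$ are independent of $\xi_j$. Split $B$ into $B_1=\{j:E|Y_j|\ge4p\}$ and $B_2=B\setminus B_1$.

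We use a standard moment estimate. Let $Y$ be a sum of independent centered variables $V$, each with $EV^4\le A(EV^2)^2$, where $A\ge3$. Expanding gives $EY^4\le A(EY^2)^2$. Hölder's inequality $(EY^2)^3\le(E|Y|)^2EY^4$ then gives

$$(E|Y|)^2\ge EY^2/A. \tag{12}$$

We may take $A=1/p$ for $Y_j$, and $A=3$ for a sum with independent random signs.

*A run for $B_1$.* Let $j\in B_1$. The positive part of $Y_j$ has mean $EY_j^+=E|Y_j|/2\ge2p$. The Paley–Zygmund inequality and (12) give

$$\Pr(Y_j\ge p)\ge\frac{(EY_j^+)^2}{4EY_j^2}\ge\frac p{16}.$$

Put $W=\{j\notin T:Y_j\ge p\}$. Since $(1-p)/16\ge1/17$, some outcome has $\mu(W)\ge p\,\mu(B_1)/17$. Fix it. By (11), each $j\in W$ satisfies

$$\sum_{i\in T}G_{ji}w_i=w_j\Bigl(Y_j+p\sum_{i\ne j}g_{ji}\Bigr)>0.$$

Choose $\alpha>0$ with $\alpha\sum_iw_i\le1/2$. Steer to $r_B=\varepsilon h$, where $h_i=1$ on $T$ and $h_i=\zeta>0$ elsewhere. Then take one step of length $\varepsilon\alpha w_i$ on each $i\in T$. These steps obey (3), since their total length is at most $\varepsilon/2$. Afterwards

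$$r_j=\varepsilon\Bigl(\zeta-\alpha\sum_{i\in T}G_{ji}w_i\Bigr)\qquad(j\in W).$$

If $\zeta$ was chosen small enough, all of $W$ is satisfied.

*A run for $B_2$.* Let $j\in B_2$, and let $\xi'$ be an independent copy of $\xi$. The variables $\xi_i-\xi_i'$ are symmetric, so we may attach independent random signs to them. Jensen's inequality, followed by (12) for the signs, gives

$$(1-p)EZ_j\le E\Bigl(\sum_{i\ne j}g_{ji}^2(\xi_i-\xi_i')^2\Bigr)^{1/2}\le\sqrt3\,E\Bigl|\sum_{i\ne j}g_{ji}(\xi_i-\xi_i')\Bigr|\le2\sqrt3\,E|Y_j|.$$

Thus $EZ_j\le15p$. Put $\eta=30p$ and $S=\{j\in T:Z_j\le\eta\}$. By Markov's inequality, some outcome has $\mu(S)\ge p\,\mu(B_2)/2$. Fix it. Since $2G_{ij}^2\le g_{ij}^2+g_{ji}^2$,

$$\sum_{i,j\in D,\ i\ne j}G_{ij}^2\le\eta^2|D|\qquad\text{for every }D\subseteq S. \tag{13}$$

We claim that

$$\sum_{j\in D\setminus P}\|\Pi_Pu_j\|^2\le2\eta^2|D|\qquad(P\subseteq D\subseteq S). \tag{14}$$

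Take the orthonormal basis $(o_i)_{i\in D}$ of $L_D$ in which the $u_j$ are the columns of $G_D^{1/2}$. This is Löwdin's symmetric orthogonalization. Let $\gamma$ range over the eigenvalues of $G_D$. By (13),

$$\sum_{j\in D}\|u_j-o_j\|^2=\sum_\gamma(\sqrt\gamma-1)^2\le\sum_\gamma(\gamma-1)^2\le\eta^2|D|.$$

The trace of $\Pi_P$ is $|P|$, so

$$\sum_{j\in D\setminus P}\|\Pi_Po_j\|^2=\sum_{i\in P}\|o_i-\Pi_Po_i\|^2\le\sum_{i\in P}\|o_i-u_i\|^2 .$$

Now (14) follows from $\|\Pi_Pu_j\|^2\le2\|\Pi_Po_j\|^2+2\|u_j-o_j\|^2$.

Number $S$ as $1,2,\dots$ in order of nonincreasing weight. Let $Q$ be a uniformly random subset of $S$, and put

$$\kappa_j=\|\Pi_{Q\cap\{1,\dots,j-1\}}u_j\|^2 .$$

This variable is independent of the event $j\in Q$. Applying (14) to $D=\{1,\dots,k\}$ and $P=Q\cap D$ gives $\sum_{j\le k,\ j\notin Q}\kappa_j\le2\eta^2k$. Taking expectations,

$$\sum_{j\le k}E\kappa_j\le4\eta^2k\le\theta k/3\qquad(1\le k\le|S|).$$

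Summation by parts gives $\sum_j\mu_jE\kappa_j\le\theta\mu(S)/3$. By Markov's inequality, the set $S'=\{j\in Q:\kappa_j<\theta\}$ has expected weight at least $\frac12\cdot\frac23\,\mu(S)$. Proposition 7 applies to $S'$, so some run satisfies weight at least $p\,\mu(B_2)/6$.

The better of the two runs satisfies weight at least $p\,\mu(B)/(17+6)$. □

It remains to deal with dependent normals.

**Proposition 9** Let $x$ and $C\ne\emptyset$ be as in Proposition 5. After replacing $x$ by the endpoint of a $C$-run that preserves (c), there is a set $B\subseteq C$, steerable at $x$, with the following property. Put $\hat r_j=r_j/r_j(x)$. Each $j\in C$ has an expansion $\hat r_j=\sum_{i\in B}\pi_{ji}\hat r_i$ and an index $l=l(j)\in B$ such that

$$\sum_{i\in B}\pi_{ji}=1,\qquad\sum_{i\ne l}\pi_{ji}\le0. \tag{15}$$

**Proof** The endpoints of one sweep through $C$ with sufficiently short steps form a relatively open subset of $x+L_C$, on which (c) holds. We may therefore assume that $v=\bar x-x$ lies in no proper subspace of $L_C$ spanned by normals.

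Put $\hat u_i=u_i/r_i(x)$, so that $\langle\hat u_i,v\rangle=1$. By Carathéodory's theorem, $v$ lies in the cone of some basis $(\hat u_i)_{i\in B}$ of $L_C$. Among all such bases choose one whose determinant is smallest in absolute value. In $v=\sum_{i\in B}\alpha_i\hat u_i$ all coefficients are positive, by the choice of $v$. Hence $B$ is steerable at $x$.

Expand $\hat u_j=\sum_{i\in B}\pi_{ji}\hat u_i$. The same expansion holds for $\hat r_j$, since $r_C(\bar x)=0$. Taking the inner product with $v$ gives $\sum_i\pi_{ji}=1$.

Let $l$ maximize $\pi_{ji}/\alpha_i$ over $i\in B$. Then $\pi_{jl}>0$, and

$$v=\frac{\alpha_l}{\pi_{jl}}\hat u_j+\sum_{i\ne l}\Bigl(\alpha_i-\frac{\alpha_l\pi_{ji}}{\pi_{jl}}\Bigr)\hat u_i$$

has nonnegative coefficients. Exchanging $l$ for $j$ thus gives a basis whose cone contains $v$. The exchange multiplies the determinant by $\pi_{jl}$. By minimality $\pi_{jl}\ge1$, which gives (15). □

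**Proof of Proposition 4** Choose a vector orthogonal to none of the normals. The larger of the two resulting sign classes is a pointed set $I$ with $|I|\ge m/2$. Apply Proposition 5. If $C=\emptyset$ we are done. Otherwise apply Proposition 9. By (a), if a $B$-run satisfies a given fraction of $C$, it satisfies at least that fraction of $I$.

Call $j\in C$ a *copy* of $l=l(j)$ if $\pi_{ji}=0$ for all $i\ne l$. Then $\hat r_j=\hat r_l$, and each member of $B$ is a copy of itself. Let $\mu_i$ be the number of copies of $i\in B$, and let $N$ be the set of constraints of $C$ that are not copies. Then $|C|=\mu(B)+|N|$. By (15), every $j\in N$ has a negative coefficient $\pi_{ji}$.

*The bound $m/(2d)$.* If $|B|=1$, one projection satisfies all of $C$. Otherwise order $B$ cyclically, and let $i'$ be the successor of $i$. For $i\in B$, steer to $\hat r_B=\varepsilon h$, where $h_i=1$ and the other entries equal $\zeta$. Then project onto constraint $i'$, a move of length $O(\varepsilon\zeta)$. For small $\zeta$ the endpoint satisfies all copies of $i'$ and all $j$ with $\pi_{ji}<0$.

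Every constraint of $C$ is satisfied at one of these $|B|\le d$ endpoints. So one of them satisfies at least $|C|/d$ constraints of $C$.

*The second bound.* We may assume $\lambda>1$. Choose $h\in\{0,1\}^B$ uniformly at random. Let $j\in N$ and $l=l(j)$. By (15),

$$\sum_{i\ne l}\pi_{ji}h_i\le\sum_{i\ne l}\pi_{ji}\bigl(h_i-\tfrac12\bigr).$$

The right side has a symmetric distribution. It has a nonzero coefficient, so it vanishes with probability at most $1/2$. It is therefore negative with probability at least $1/4$. Independently, $h_l=0$ with probability $1/2$.

Hence some $h$ has $\sum_i\pi_{ji}h_i<0$ for at least $|N|/8$ indices $j$. These strict inequalities survive when the zero entries of $h$ are made slightly positive. By Proposition 6, some run satisfies at least $|N|/8\ge p|N|$ constraints of $C$.

By Proposition 8, another run satisfies at least $p\,\mu(B)/23$ constraints of $C$. The better run satisfies at least $p|C|/24$. Since $\theta\ge(\lambda-1)/2$, the total number satisfied is at least

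$$\frac{p|I|}{24}\ge\frac{m\sqrt\theta}{5040}\ge\frac{m\sqrt{\lambda-1}}{7200}.\qquad\square$$

## 6. Illustrative Examples

**Example 1**

$$\text{Minimize }x_1+x_2+x_3+x_4\quad\text{subject to}\quad x\ge0. \tag{16}$$

The program is nondegenerate, $z^*=0$, and (A3) holds. Algorithm I selects a most negative coordinate $x_i$, sets it to 0, and adds $x_i/3$ to each of the others.

| $k$ | $x^k$ | $\Vert x^k-x^*\Vert^2$ | violated constraints |
|---|---|---|---|
| 0 | (6, −3, −2, −1) | 50 | 3 |
| 1 | (5, 0, −3, −2) | 38 | 2 |
| 2 | (4, −1, 0, −3) | 26 | 2 |
| 3 | (3, −2, −1, 0) | 14 | 2 |
| 4 | (7, 0, −5, −2)/3 | 26/3 | 2 |
| 5 | (16, −5, 0, −11)/9 | 134/27 | 2 |

By induction, after every step one of $x_2,x_3,x_4$ is zero and the other two are negative. Algorithm II with tolerance zero therefore never eliminates a variable and never reaches the optimum. This refutes the finiteness statement that follows Proposition 6 of [9].

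**Example 2** For $n=101$, Proposition 2 gives the following counts. They hold at every iterate and under every control.

| $\lambda$ | $q$ | violated constraints, at least |
|---|---|---|
| 1 | 100 | 99 |
| 1.01 | 6 | 83 |
| 1.07 | 3 | 66 |
| any value in [1, 2) | 2 | 50 |

## 7. Projections and Reflections

At the two ends of the parameter range the constant factors can be removed, for nondegenerate programs.

**Proposition 10** Let (1) be nondegenerate. From any point of $H$, some run ends at a point that violates

(i) at most $n-2$ constraints, if $\lambda\ge1$;

(ii) at most $\lfloor n/2\rfloor$ constraints, if $\lambda>2n^2/(n^2+1)$;

(iii) at most one constraint, if $\lambda=2$.

**Proof** First project until the iterate enters a ball around the optimum on which all inactive constraints hold. By (4) it stays there, so only the $n$ active constraints matter.

(i) Unless the iterate is optimal, project once more. One active $r_i$ is now zero. A positive combination of all $n$ vanishes, so another one is nonpositive.

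For (ii) and (iii) we use a weak form of the termination theorems of [2] and [3], and include its proof. Suppose that a unit vector $e$ has $\langle e,u_i\rangle\ge\nu>0$ for all $i\in S$, and that $\lambda>2/(1+\nu^2)$. We claim that any sequence of steps on $S$ with $y=\lambda r_i(x)$ is finite.

Suppose it is infinite, with step lengths $y_k$. Apply (4) to a point $o$ with $r_S(o)\le-1$. This gives $\sum y_k<\infty$, so the iterates converge to a point $\bar x$. From some iterate $x$ on, only constraints with $r_i(\bar x)=0$ are used. Summing over the steps after $x$ and applying (4) to $\bar x$, we find

$$\nu^2\Bigl(\sum y_k\Bigr)^2\le\|\bar x-x\|^2=\Bigl(\frac2\lambda-1\Bigr)\sum y_k^2\le\Bigl(\frac2\lambda-1\Bigr)\Bigl(\sum y_k\Bigr)^2 .$$

This contradicts the assumption on $\lambda$ and proves the claim.

(ii) As in Bang's lemma [12], choose signs $s_i=\pm1$ for the active constraints that maximize the norm of $v=\sum s_iu_i$. Changing one sign shows that $s_i\langle u_i,v\rangle\ge1$. Also $\|v\|\le n$. Apply the claim to the larger sign class, with $e=\pm v/\|v\|$ and $\nu=1/n$.

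(iii) Apply the claim to any $n-1$ active constraints. Their normals are independent, so suitable $e$ and $\nu$ exist. □

Together with Proposition 2, this determines the worst-case number of violated constraints under the best control in several cases. At $\lambda=1$ it is exactly $n-2$, so Example 1 has the fewest variables possible for a nondegenerate example of its kind. For odd $n\ge5$ it is exactly $(n-1)/2$ when $2n^2/(n^2+1)<\lambda<2$, and it falls to at most 1 at $\lambda=2$.

## 8. Conclusion

Waiting for a single violated constraint does not give a finite algorithm, even on nondegenerate programs. This holds for every selection rule and for all parameters bounded away from 2. For $1\le\lambda\le2$, the fraction of constraints that relaxation steps can be guaranteed to satisfy has the order $1/d+\sqrt{\lambda-1}$.

We have not determined the constant factor. Our runs also use short steps as well as long ones, and we do not know whether Proposition 4 holds when every step must use the same parameter.
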